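\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\e}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\bi}{{\bf i}}
\newcommand{\bj}{{\bf j}}
\newcommand{\bk}{{\bf k}}
\newcommand{\by}{{\bf y}}
\newcommand{\bo}{{\bf 0}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{{\bf\Large Normal approximation for negatively associated random fields with degenerate variance}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a nontrivial negatively associated second order stationary field on $\Z^d$, the variance $s_n^2$ of the sum over a block of side $n$ has order between $n^{d-1}$ and $n^d$. We ask which growth rates force asymptotic normality. For $d\ge2$, under a uniform Lindeberg condition, the central limit theorem is shown to hold whenever $s_n^2$ is regularly varying with index $d$ or $d-1$. Conversely, if $s_n^2$ is of neither type and the modulus of the covariance function is radially decreasing up to a constant factor, the central limit theorem fails for some strictly stationary, negatively associated, sub-Gaussian field with that covariance function. The Lindeberg condition may be replaced by uniform integrability of order $2d/(d-1)$, but in general of no smaller order. The tools are an $L^1$ bound from Stein's method and a Rosenthal inequality in which the variance of the sum replaces the sum of the variances.
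\end{abstract}

\section{Introduction}

This work takes up a case set aside in Wiroonsri's paper \cite{Wir18}, that of negatively associated random fields whose block sums have variance of smaller order than the volume. Throughout, $Z$ is a standard normal variable, $[n]=\{1,\ldots,n\}$, and distributions are compared in the $L^1$, or Wasserstein, metric
\[
d_1\big({\cal L}(X),{\cal L}(Y)\big)=\sup\big\{|\e h(X)-\e h(Y)|: h \mbox{ is $1$-Lipschitz}\big\}.
\]
Following \cite{JP83}, a family $\{\xi_i\}$ of random variables is \textit{negatively associated} when
\begin{equation}\label{na}
\Cov\big(F(\xi_i,i\in I),G(\xi_j,j\in J)\big)\le0
\end{equation}
for all disjoint finite sets $I,J$ and all bounded coordinatewise nondecreasing $F,G$.

Central limit theorems for such families go back to \cite{New84} for sequences and \cite{Rou94} for fields. Bounds of Berry--Esseen type appear in \cite{CW09}, and \cite{BS07} surveys the subject. Adapting the version of Stein's method developed in \cite{GW18} for positive association, Wiroonsri proved the following.

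\begin{theorem}[\cite{Wir18}]\label{wir}
If $\xi_1,\ldots,\xi_m$ are negatively associated, have mean zero and satisfy $|\xi_i|\le B$, and if $W=\sum_i\xi_i$ has variance $1$, then
\[
d_1\big({\cal L}(W),{\cal L}(Z)\big)\le5B+5.2\sum_{i\ne j}|\Cov(\xi_i,\xi_j)|.
\]
\end{theorem}

Write $s_n^2=n^dA_n$ for the variance of the sum of a second order stationary field on $\Z^d$ over a block of side $n$. In \cite{Wir18}, Theorem \ref{wir} is applied to bounded fields with exponentially decaying covariance, under the assumption $\inf_nA_n>0$. For nontrivial positively associated fields this assumption is automatic. Negative covariances, however, can cancel the volume term exactly, and $s_n^2$ can then be as small as the surface order $n^{d-1}$. Fields with $A_n\to0$ are called hyperuniform \cite{TS03}.

Asymptotic normality of hyperuniform systems is known in the determinantal case (\cite{CL95}, \cite{Sos02}), and when all moments exist and the higher cumulants or truncated correlations are controlled (\cite{MY80}, \cite{KY24}, Theorem 2.3 of \cite{LR25}). We ask for which growth rates of $s_n^2$ negative association can take the place of such hypotheses. Section \ref{app} answers this for $d\ge2$, under a uniform Lindeberg condition. The central limit theorem holds if $s_n^2$ is regularly varying with one of the two extreme indices, $d$ and $d-1$. Among covariance functions whose modulus is radially decreasing up to a constant factor, these are the only cases in which it is guaranteed. Thus $s_n^2\sim cn^{d-1}\log n$ forces normality, while the larger variance $s_n^2\asymp n^{d-1/2}$ does not. For positive association, the corresponding question about slowly varying $A_n$ is Newman's conjecture, which was disproved in \cite{Her84} and proved under uniform integrability of the squared standardized sums in \cite{Bul11}.

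The positive part of the answer rests on two inequalities that do not require stationarity. For $\bk\in\Z^d$ let $|\bk|=\max_a|k_a|$ and $|\bk|_1=\sum_a|k_a|$. A \textit{box of size at most $l$} is a product of $d$ intervals of $\Z$, each with at most $l$ points. We write $\xi(E)=\sum_{\bj\in E}\xi_\bj$ and
\[
\psi_q(x)=\min\{x^2,|x|^q\}.
\]
In the next two theorems $\gamma>0$ and $q\ge3$ satisfy $\gamma q>2d$, and $C$ depends only on $d$, $\gamma$ and $q$.

\begin{theorem}\label{moment}
Let $Q$ be a box of size at most $l$, and let $\{\xi_\bj:\bj\in Q\}$ be negatively associated with mean zero. Suppose that, for some $v>0$, $\Var\,\xi(Q')\le v(m/l)^\gamma$ for all $m\in[l]$ and all boxes $Q'\subset Q$ of size at most $m$. Then
\[
\e\psi_q\big(\xi(Q)\big)\le C\Big(v^{q/2}+\sum_{\bj\in Q}\e\psi_q(\xi_\bj)\Big).
\]
\end{theorem}

\begin{theorem}\label{stein}
Let $\{\xi_\bj:\bj\in[n]^d\}$ be negatively associated with mean zero and finite covariances $\sigma_{\bi\bj}$, and let $W=\xi([n]^d)$ have variance $1$. Suppose that for some $H>0$
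\begin{equation}\label{holder}
\Var\,\xi(Q)\le H(m/n)^\gamma
\end{equation}
for all $m\ge1$ and all boxes $Q\subset[n]^d$ of size at most $m$. Then for every $l\in[n]$,
\begin{equation}\label{steinbound}
d_1\big({\cal L}(W),{\cal L}(Z)\big)\le C\Big\{U_l+V_l\Big(L+H^{q/2}(l/n)^{\gamma q/2-d}\Big)^{1/(q-2)}\Big\},
\end{equation}
where
\[
L=\sum_\bj\e\psi_q(\xi_\bj),\qquad
U_l=\sum_{|\bi-\bj|>l}|\sigma_{\bi\bj}|,\qquad
V_l=1+\sum_{\bi,\bj}\frac{|\bi-\bj|^2}{l^2}|\sigma_{\bi\bj}|.
\]
More generally, \eqref{steinbound} holds for any $W=\sum_{a=1}^Kc_a\xi(D_a)$ of variance $1$, with $D_a\subset[n]^d$ and $\sum_a|c_a|\le1$, if \eqref{holder} is assumed for each $\xi(D_a\cap Q)$ in place of $\xi(Q)$.
\end{theorem}

\begin{remark}
If a block of side $n$ is cut into blocks of side $l$, with $l$ dividing $n$, the covariance sum in Theorem \ref{wir} equals $A_l/A_n-1$. When $A_n=c/n$ this is $n/l-1$, so no choice of $l$ helps. In Theorem \ref{stein} sharp cuts are replaced by tapered ones, and a pair of nearby sites is discounted by the square of its distance. The proof combines the decomposition of \cite{BKR89} with a discrete form of the IMS localization formula for Schr\"odinger operators (see \cite{CFKS87}). Theorem \ref{moment} combines Shao's comparison theorem \cite{Sha00} with a halving recursion of the kind used for mixing sequences in \cite{Ibr62}. The Rosenthal inequality of \cite{Sha00} involves $\sum_\bj\Var\,\xi_\bj$, which in our application may exceed the variance of the sum by a factor of $n$.
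\end{remark}

Section \ref{proofs} proves Theorems \ref{moment} and \ref{stein}. Section \ref{app} contains the results on stationary fields, including the counterexamples.

\section{Proofs of main theorems}\label{proofs}

We use three known facts about negative association.

\begin{lemma}[\cite{JP83}, \cite{BS07}]\label{closure}
Negative association is preserved by unions of independent families, by nondecreasing functions of disjoint subfamilies, and by convergence of finite dimensional distributions. It suffices to verify \eqref{na} for smooth bounded nondecreasing $F,G$ with bounded gradients.
\end{lemma}

\begin{lemma}[\cite{BS98}, \cite{BS07}]\label{cov}
Let $\{\xi_i\}$ be negatively associated and square integrable, and let $I,J$ be disjoint finite sets. If $F$ and $G$ are Lipschitz with constants $\alpha_i$ and $\beta_j$ in their respective coordinates, then
\[
\big|\Cov\big(F(\xi_i,i\in I),G(\xi_j,j\in J)\big)\big|\le\sum_{i\in I}\sum_{j\in J}\alpha_i\beta_j|\Cov(\xi_i,\xi_j)|.
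\]
\end{lemma}

\begin{lemma}[\cite{Sha00}]\label{shao}
Let $(X,Y)$ be negatively associated and let $X',Y'$ be independent with the same marginals. Then $\e\Psi(X+Y)\le\e\Psi(X'+Y')$ for every convex $\Psi$ for which the expectations exist.
\end{lemma}

Since $\psi_q$ is not convex, we also work with
\[
\Psi(x)=x^2\int_0^1(1-t)\min\{1,|tx|^{q-2}\}\,dt.
\]
This function is even and vanishes at $0$, and it is convex because $\Psi''(x)=\min\{1,|x|^{q-2}\}$. The integral formula gives
\begin{equation}\label{Psi}
\frac{\psi_q(x)}{q(q-1)}\le\Psi(x)\le\psi_q(x),\qquad
\Psi(\lambda x)\le\lambda^q\Psi(x)\quad\mbox{for }\lambda\ge1.
\end{equation}

\noindent{\bf Proof of Theorem \ref{moment}.}
We first show that if $(X,Y)$ is negatively associated, with means zero and variances at most $w>0$, then for $0<\epsilon\le1$,
\begin{equation}\label{two}
\e\Psi(X+Y)\le(1+2^{q+1}\epsilon)\big(\e\Psi(X)+\e\Psi(Y)\big)+2^{q+1}\epsilon^{-3q/2}w^{q/2}.
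\end{equation}
By Lemma \ref{shao} we may take $X$ and $Y$ independent. When $|Y|\le|X|$, \eqref{Psi} bounds $\Psi(X+Y)$ by $(1+\epsilon)^q\Psi(X)$ if $|Y|\le\epsilon|X|$, and by $2^q\Psi(X)$ otherwise. By symmetry, and as $(1+\epsilon)^q\le1+2^q\epsilon$,
\begin{align*}
\Psi(X+Y)\le{}&(1+2^q\epsilon)\big(\Psi(X)+\Psi(Y)\big)\\
&+2^q\Psi(X){\bf 1}(|Y|>\epsilon|X|)+2^q\Psi(Y){\bf 1}(|X|>\epsilon|Y|).
\end{align*}
Let $t=(w/\epsilon^3)^{1/2}$. Splitting according to whether $|X|\le t$, and using independence and Chebyshev's inequality,
\[
\e\big[\Psi(X){\bf 1}(|Y|>\epsilon|X|)\big]\le\Psi(t)+\e\Psi(X)\,P(|Y|>\epsilon t)\le t^q+\epsilon\,\e\Psi(X).
\]
The same holds with $X$ and $Y$ exchanged, and \eqref{two} follows.

Now cut $Q$ into two boxes, as evenly as possible, across the first coordinate. Cut both pieces across the second coordinate, and continue through the coordinates cyclically. Let $J=\lceil\log_2l\rceil$. After $k\le dJ$ steps there are $2^k$ boxes, some possibly empty, of size at most $\lceil l2^{-\lfloor k/d\rfloor}\rceil\le4l2^{-k/d}$. The sum over each has variance at most $v_k=4^\gamma2^{-\gamma k/d}v$.

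Let $M_k$ be the sum of $\e\Psi(\xi(Q'))$ over these boxes $Q'$. Then $M_0=\e\Psi(\xi(Q))$ and $M_{dJ}=\sum_\bj\e\Psi(\xi_\bj)$. The sums over the two halves of a box are negatively associated by Lemma \ref{closure}, so \eqref{two} with $\epsilon=k^{-2}$ gives
\[
M_{k-1}\le(1+2^{q+1}k^{-2})M_k+2^{k+q}k^{3q}v_k^{q/2},\qquad1\le k\le dJ.
\]
Iterating,
\[
M_0\le\prod_{k\ge1}(1+2^{q+1}k^{-2})\Big(M_{dJ}+2^{q+\gamma q}v^{q/2}\sum_{k\ge1}k^{3q}2^{k(1-\gamma q/(2d))}\Big).
\]
The product converges, and so does the series because $\gamma q>2d$. Now apply \eqref{Psi}. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{stein}.}
We treat the general case, and write $W=\sum_\bj b_\bj\xi_\bj$, where $b=\sum_ac_a{\bf 1}_{D_a}$ satisfies $|b_\bj|\le1$. For $\nu=1,2,3$ define the tapers
\begin{equation}\label{taper}
\phi_\nu(\bk)=\frac1l\sum_{m=(2\nu-2)l}^{(2\nu-1)l-1}{\bf 1}(|\bk|\le m),\qquad\bk\in\Z^d.
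\end{equation}
Each $\phi_\nu$ takes values in $[0,1]$, equals $1$ for $|\bk|\le(2\nu-2)l$ and vanishes for $|\bk|\ge(2\nu-1)l$. It is $1/l$-Lipschitz, and its support has at most $(10l)^d$ points. By Jensen's inequality,
\[
N:=\sum_\bk\phi_1(\bk)=\frac1l\sum_{m=0}^{l-1}(2m+1)^d\ge l^d.
\]
For $\by\in\Z^d$ set
\[
\eta_{\nu,\by}=\sum_\bj\phi_\nu(\bj-\by)b_\bj\xi_\bj,\qquad\mbox{so that}\qquad W=\frac1N\sum_\by\eta_{1,\by}.
\]

We begin with the moments of these variables. Expanding the square and using $\sum_{\bi,\bj}b_\bi b_\bj\sigma_{\bi\bj}=1$ gives the localization identity
\[
\sum_\by\e\eta_{\nu,\by}^2=\sum_\bk\phi_\nu(\bk)^2-\frac12\sum_{\bi,\bj}b_\bi b_\bj\sigma_{\bi\bj}\sum_\by\big(\phi_\nu(\bi-\by)-\phi_\nu(\bj-\by)\big)^2.
\]
The innermost sum is at most $2(10l)^d|\bi-\bj|^2/l^2$. Hence
\begin{equation}\label{second}
\frac1N\sum_\by\e\eta_{\nu,\by}^2\le10^dV_l.
\end{equation}

By \eqref{taper}, $\eta_{\nu,\by}$ is a linear combination of variables $\xi(D_a\cap Q)$, with coefficients whose absolute values sum to at most $1$. Each $Q$ here is a box of size at most $10l$ contained in $\{\bj\in[n]^d:|\bj-\by|<5l\}$. Theorem \ref{moment} applies to $\{\xi_\bj{\bf 1}_{D_a}(\bj):\bj\in Q\}$ with $v=H(10l/n)^\gamma$, so the convexity of $\Psi$ and \eqref{Psi} yield
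\[
\e\psi_q(\eta_{\nu,\by})\le C\Big(H^{q/2}(l/n)^{\gamma q/2}+\sum_{\bj:|\bj-\by|<5l}\e\psi_q(\xi_\bj)\Big).
\]
Since $\eta_{\nu,\by}$ vanishes for all but at most $(11n)^d$ values of $\by$,
\begin{equation}\label{qth}
\frac1N\sum_\by\e\psi_q(\eta_{\nu,\by})\le C\Delta,\qquad\mbox{where}\quad\Delta=L+H^{q/2}(l/n)^{\gamma q/2-d}.
\end{equation}
For all $t>0$ we have $\psi_3(x)\le tx^2+t^{3-q}\psi_q(x)$. Indeed, the first term suffices if $t\ge\min\{1,|x|\}$, and the second suffices otherwise. Taking $t=\Delta^{1/(q-2)}$, we obtain from \eqref{second} and \eqref{qth} that
\begin{equation}\label{third}
\frac1N\sum_\by\e\psi_3(\eta_{\nu,\by})\le CV_l\Delta^{1/(q-2)}.
\end{equation}

Let $h$ be $1$-Lipschitz. The bounded solution of Stein's equation $f'(w)-wf(w)=h(w)-\e h(Z)$ satisfies $|f'|\le1$ and $|f''|\le2$, by Lemma 2.4 of \cite{CGS11}. As $\e W^2=1$,
\begin{equation}\label{sum}
\e h(Z)-\e h(W)=\frac1N\sum_\by\Big\{\e[\eta_{1,\by}f(W)]-\e[\eta_{1,\by}W]\,\e f'(W)\Big\}.
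\end{equation}
Fix $\by$ and write $\eta_\nu=\eta_{\nu,\by}$. The term in braces equals $T_1+T_2+T_3+T_4$, where
\begin{align*}
T_1&=\e[\eta_1f(W-\eta_2)]-\e[\eta_1(W-\eta_2)]\,\e f'(W),\\
T_2&=\e\big[\eta_1\big(f(W)-f(W-\eta_2)-\eta_2f'(W-\eta_3)\big)\big],\\
T_3&=\Cov\big(\eta_1\eta_2,f'(W-\eta_3)\big),\\
T_4&=\e[\eta_1\eta_2]\,\e\big[f'(W-\eta_3)-f'(W)\big].
\end{align*}
Put
\[
M=\max_\nu|\eta_\nu|\qquad\mbox{and}\qquad u_\by=\sum_{\bi:|\bi-\by|<3l}\ \sum_{\bj:|\bi-\bj|>l}|\sigma_{\bi\bj}|.
\]

For the first term, $\eta_1$ has mean zero and involves only sites with $|\bi-\by|<l$, while $W-\eta_2$ involves only sites with $|\bj-\by|>2l$. Lemma \ref{cov} gives $|T_1|\le2u_\by$.

For the second, $f(W)-f(W-\eta_2)=\eta_2\int_0^1f'(W-t\eta_2)\,dt$, and the integrand differs from $f'(W-\eta_3)$ by at most $4\min\{1,M\}$. Thus $|T_2|\le4\e\psi_3(M)$.

For the third, let $\tau(x)=\max\{-1,\min\{x,1\}\}$, so that
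\[
|\eta_1\eta_2-\tau(\eta_1)\tau(\eta_2)|\le M^2{\bf 1}(M>1)\le\psi_3(M).
\]
The variable $\tau(\eta_1)\tau(\eta_2)$ involves only sites with $|\bi-\by|<3l$, and $f'(W-\eta_3)$ only sites with $|\bj-\by|>4l$. Both are $2$-Lipschitz in each coordinate, so Lemma \ref{cov} gives $|T_3|\le4u_\by+2\e\psi_3(M)$.

For the fourth, $|T_4|\le2\,\e M^2\,\e\min\{1,M\}\le2\e\psi_3(M)$, because nondecreasing functions of $M$ are nonnegatively correlated.

The term in braces in \eqref{sum} is therefore at most $6u_\by+8\sum_\nu\e\psi_3(\eta_{\nu,\by})$ in absolute value. Since $N^{-1}\sum_\by u_\by\le6^dU_l$, the bound \eqref{steinbound} follows from \eqref{third}. \hfill$\Box$

\section{Applications}\label{app}

Let $\{X_\bj:\bj\in\Z^d\}$ be negatively associated and second order stationary, so that $\Cov(X_\bi,X_\bj)=R(\bj-\bi)$ for some function $R$. Throughout this section the variables are centered and $R(\bo)>0$. For $\bk\ne\bo$ put $r(\bk)=-R(\bk)\ge0$. Sums involving $r$ always omit $\bk=\bo$. Let
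\[
S_n=X([n]^d),\qquad s_n^2=\Var\,S_n=n^dA_n,\qquad W_n=S_n/s_n,
\]
and
\[
\Theta_n=\frac1{n^2A_n}\sum_{|\bk|<n}|\bk|^2r(\bk).
\]
By Lemma \ref{var} below, $A_n>0$, $\Theta_n\le1$ and $1/2\le A_{2n}/A_n\le1$. Our first result assumes neither a lower bound on $A_n$ nor a rate of decay for $R$.

\begin{theorem}\label{bound}
Let $d\ge2$, and let $\{X_\bj\}$ be negatively associated and second order stationary. Then for all $n\ge1$ and $p>2$,
\begin{equation}\label{rosenthal}
\e|S_n|^p\le C_{d,p}\Big(s_n^p+\sum_{\bj\in[n]^d}\e|X_\bj|^p\Big),
\end{equation}
and, with $L_n=\sum_{\bj\in[n]^d}\e\psi_6(X_\bj/s_n)$,
\begin{equation}\label{fieldbound}
d_1\big({\cal L}(W_n),{\cal L}(Z)\big)\le C_d\big(L_n^{1/4}+\Theta_n^{1/9}+n^{-1/4}\big).
\end{equation}
\end{theorem}

Lemma \ref{dich} will show that $\Theta_n\to0$ if and only if
\begin{equation}\label{ratio}
A_{2n}/A_n\to1\qquad\mbox{or}\qquad A_{2n}/A_n\to1/2.
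\end{equation}
As $A_n$ and $nA_n$ are monotone, \eqref{ratio} says that $s_n^2$ is regularly varying with index $d$ or $d-1$. We call a subset of $\Z^d$ \textit{convex} if it consists of the lattice points of a convex subset of $\mathbb{R}^d$.

\begin{theorem}\label{clt}
Let $d\ge2$, and let $\{X_\bj\}$ be negatively associated and second order stationary. Assume \eqref{ratio} and the uniform Lindeberg condition
\begin{equation}\label{lind}
\frac{n^d}{s_n^2}\sup_{\bj\in\Z^d}\e\big[X_\bj^2{\bf 1}(|X_\bj|>\epsilon s_n)\big]\to0\quad\mbox{for every }\epsilon>0.
\end{equation}
Then $d_1({\cal L}(W_n),{\cal L}(Z))\to0$. Moreover, if $D_1^n,\ldots,D_K^n\subset[n]^d$ are convex, not necessarily disjoint, and the covariance matrix of $(X(D_a^n)/s_n)_{a\in[K]}$ converges to $\Sigma$, then this vector converges in distribution to ${\cal N}(\bo,\Sigma)$.

Condition \eqref{lind} holds whenever $\{|X_\bj|^{2d/(d-1)}\}$ is uniformly integrable.
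\end{theorem}

The next two theorems concern the sharpness of the hypotheses. Call $R$ \textit{admissible} if it is symmetric, $R(\bo)>0$, $r(\bk)\ge0$ for $\bk\ne\bo$, and
\[
A:=R(\bo)-\sum_\bk r(\bk)\ge0.
\]
These are exactly the covariance functions of our fields. One direction is in Lemma \ref{var}. For the other, an admissible $R$ has Fourier transform $A+\sum_\bk r(\bk)(1-\cos\langle\bk,\cdot\rangle)\ge0$, and the Gaussian field with covariance $R$ is negatively associated \cite{JP83}.

We say that \textit{normality fails} for a field if a subsequence of $W_n$ converges to a nondegenerate law that is not normal. By convergence of types, no other centering and scaling of $S_n$ can then give a standard normal limit.

\begin{theorem}\label{converse}
Let $d\ge1$, and let $R$ be admissible and violate \eqref{ratio}. Suppose that for some $\kappa<\infty$,
\begin{equation}\label{mono}
r(\bk)\le\kappa\,r(\bi)\quad\mbox{whenever }0<|\bi|\le|\bk|.
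\end{equation}
Then normality fails for some strictly stationary negatively associated field with covariance function $R$ that is the sum of a Gaussian field and an independent bounded field.

Without \eqref{mono}, the same conclusion holds with $R$ replaced by an admissible $R'$ whose block variances lie between $s_n^2/(4d)$ and $ds_n^2$.
\end{theorem}

\begin{theorem}\label{sharp}
Let $d\ge1$, and let $R$ be admissible with $A=0$ and $r(\bk)\asymp|\bk|^{-d-1}$. Then \eqref{ratio} holds. Nevertheless, for every $p>2$ with $(d-1)p<2d$, normality fails for some strictly stationary negatively associated field with covariance function $R$ and $\e|X_\bo|^p<\infty$.
\end{theorem}

For an illustration, take $d\ge2$, $A=0$ and $r(\bk)\asymp|\bk|^{-d-\alpha}$ with $\alpha>0$. Lemma \ref{var} gives $\Theta_n\asymp1$ for $\alpha<1$, $\Theta_n\asymp1/\log n$ for $\alpha=1$, and $\Theta_n\to0$ for $\alpha>1$. Hence the central limit theorem holds for all strictly stationary negatively associated fields with this covariance and a finite moment of order $2d/(d-1)$ if and only if $\alpha\ge1$. In dimension one, Theorem \ref{sharp} shows that no moment of finite order suffices at $\alpha=1$. We do not determine which individual covariance functions violating both \eqref{ratio} and \eqref{mono} force normality, and we do not claim that the exponents in \eqref{fieldbound} are optimal.

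The proofs use two lemmas on the variance. The first contains a simple form of the surface order lower bound of \cite{Bec87}, with the additional feature that it compares any two scales.

\begin{lemma}\label{var}
The covariance function of a negatively associated second order stationary field is admissible, and
\begin{equation}\label{An}
A_n=A+\sum_\bk r(\bk)w_\bk(n),\qquad w_\bk(n)=1-\prod_{a=1}^d\Big(1-\frac{|k_a|}n\Big)_+,
\end{equation}
where
\begin{equation}\label{w}
\min\{1,|\bk|/n\}\le w_\bk(n)\le\min\{1,d|\bk|/n\}.
\end{equation}
As functions of $n$, both $w_\bk(n)$ and $A_n$ are nonincreasing, while $nw_\bk(n)$ and $nA_n$ are nondecreasing. In particular $nA_n\ge R(\bo)$. If $E$ is convex and lies in a box of size at most $m\le n$, then
\begin{equation}\label{scale}
\Var\,X(E)\le s_m^2\le(m/n)^{d-1}s_n^2.
\end{equation}
\end{lemma}

\begin{proof}
We have $0\le A_n=R(\bo)-\sum_\bk r(\bk)(1-w_\bk(n))$. Monotone convergence gives $A\ge0$, and \eqref{An} follows. The bounds \eqref{w} and the monotonicity of $w_\bk(n)$ are immediate. The function $t\mapsto\prod_a(1-t|k_a|)_+$ is a product of nonnegative, nonincreasing convex functions, so it is convex on $[0,\infty)$. It equals $1$ at $t=0$, and therefore $nw_\bk(n)$ is nondecreasing. This proves the statements on $A_n$ and the second inequality in \eqref{scale}.

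For any finite $E$,
\[
\Var\,X(E)=A\,\#E+\sum_\bk r(\bk)\,\#\big(E\setminus(E+\bk)\big).
\]
When $E$ is convex, $\#(E\setminus(E+\bk))$ is the number of progressions $\bj+\Z\bk$ that meet $E$. The variance is thus monotone under inclusion of convex sets, which gives the first inequality.
\end{proof}

\begin{lemma}\label{dich}
For admissible $R$, $\Theta_n\to0$ if and only if \eqref{ratio} holds.
\end{lemma}

\begin{proof}
For $|\bk|<n$, \eqref{w} gives $w_\bk(n)-w_\bk(2dn)\ge|\bk|/(2n)\ge|\bk|^2/(2n^2)$. Hence
\[
\Theta_n\le2(1-A_{2dn}/A_n),
\]
which tends to zero if $A_{2n}/A_n\to1$.

Next let $l\le n$. For $2l\le|\bk|<n$ we have $nw_\bk(n)-lw_\bk(l)\ge|\bk|-l\ge|\bk|/2$. Also $\sum_{|\bk|<n}|\bk|r(\bk)\le nA_n$. Splitting the sum defining $\Theta_n$ at $|\bk|=2l$ gives
\[
\Theta_n\le\frac{2l}n+2\Big(1-\frac{lA_l}{nA_n}\Big).
\]
If $A_{2n}/A_n\to1/2$, the last term tends to zero for $l=\lceil2^{-J}n\rceil$ with $J$ fixed. As $J$ is arbitrary, $\Theta_n\to0$.

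Conversely, suppose that $\Theta_n\to0$. Put
\[
u_n=A+\sum_{|\bk|\ge n}r(\bk),\qquad z_n=u_n/A_n\in[0,1],\qquad P_n=\sum_{|\bk|<n}|\bk|_1r(\bk).
\]
Fix $\Lambda\ge2$. The following estimates hold as $n\to\infty$, uniformly over $n\le m\le\Lambda n$. First,
\[
0\le u_n-u_m=\sum_{n\le|\bk|<m}r(\bk)\le\Lambda^2\Theta_mA_m=o(A_n).
\]
Second, Bonferroni's inequalities give $0\le|\bk|_1/m-w_\bk(m)\le d^2|\bk|^2/n^2$ for $|\bk|<n$. By \eqref{An}, therefore, $A_m=u_n+P_n/m+o(A_n)$. Eliminating $P_n$ by means of the case $m=n$, we find
\begin{equation}\label{flow}
\frac{A_m}{A_n}=z_n+(1-z_n)\frac nm+o(1),\qquad z_m=\frac{z_n}{z_n+(1-z_n)n/m}+o(1).
\end{equation}

If $z_n\to0$, the first relation gives $A_{2n}/A_n\to1/2$. Otherwise take $0<\epsilon<\min\{1/2,\limsup z_n\}$, an integer $K\ge2\epsilon^{-2}$, and $\Lambda=K^2$. By the second relation, for all large $n$,
\[
z_n\ge\epsilon\quad\mbox{implies}\quad z_m\ge1-\epsilon\ \mbox{ for }Kn\le m\le K^2n.
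\]
In particular $z_{Kn}\ge\epsilon$, so the implication can be iterated, and $z_m\ge1-\epsilon$ for all large $m$. Thus $z_n\to1$, and \eqref{flow} gives $A_{2n}/A_n\to1$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{bound}.}
Take $\gamma=d-1$ and $q=p+4$. By \eqref{scale}, for every $t>0$ Theorem \ref{moment} applies to $X_\bj/t$ on $[n]^d$ with $v=s_n^2/t^2$. Hence
\[
P(|S_n|>t)\le\e\psi_q(S_n/t)\le C\Big((s_n/t)^q+\sum_{\bj\in[n]^d}\e\psi_q(X_\bj/t)\Big).
\]
Insert this in $\e|S_n|^p\le s_n^p+\int_{s_n}^\infty pt^{p-1}P(|S_n|>t)\,dt$. Since
\[
\int_0^\infty t^{p-1}\psi_q(x/t)\,dt=\Big(\frac1{p-2}+\frac1{q-p}\Big)|x|^p,
\]
we obtain \eqref{rosenthal}.

For \eqref{fieldbound}, apply Theorem \ref{stein} to $\xi_\bj=X_\bj/s_n$ with $\gamma=d-1$ and $q=6$. Condition \eqref{holder} holds with $H=1$ by \eqref{scale}, and $\gamma q/2-d=2d-3\ge1$. Moreover $\sum_{\bi,\bj}|\bi-\bj|^2|\sigma_{\bi\bj}|\le n^2\Theta_n$. The choice $l=\max\{1,\lceil n\Theta_n^{4/9}\rceil\}$ therefore gives
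\[
U_l\le\Theta_n^{1/9},\qquad V_l\le2,\qquad(l/n)^{1/4}\le\Theta_n^{1/9}+n^{-1/4},
\]
and \eqref{fieldbound} follows from \eqref{steinbound}. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{clt}.}
Lemma \ref{dich} gives $\Theta_n\to0$, so for the first claim it suffices to show that $L_n\to0$. With $h(t)=\sup_\bj\e[X_\bj^2{\bf 1}(|X_\bj|>t)]$, Fubini's theorem gives
\[
L_n\le\int_0^14t^3\,\frac{h(ts_n)}{A_n}\,dt.
\]
By \eqref{lind} the integrand tends to zero pointwise, and $c_0=\sup_mh(s_m)/A_m$ is finite. Let $m=\lfloor t^2n\rfloor$. If $m\ge1$, then $s_m\le ts_n$ by \eqref{scale}, and so
\[
h(ts_n)\le c_0A_m\le c_0(n/m)A_n\le2c_0t^{-2}A_n.
\]
If $m=0$, then $h(ts_n)\le R(\bo)\le nA_n\le t^{-2}A_n$. Dominated convergence yields $L_n\to0$.

For the joint convergence we use the Cram\'er--Wold device. Let $\sum_a|c_a|=1$, and let $\tau_n^2$ be the variance of $\sum_ac_aX(D_a^n)/s_n$. Then $\tau_n$ converges, and $\tau_n\le1$ by \eqref{scale}. If the limit is zero, the linear combination tends to zero in probability. Otherwise apply the last part of Theorem \ref{stein} to $\xi_\bj=X_\bj/(\tau_ns_n)$, with $\gamma$, $q$ and $l$ as in the proof of \eqref{fieldbound}. The sets $D_a^n\cap Q$ are convex, so we may take $H=\tau_n^{-2}$. The quantities $L$, $U_l$ and $V_l$ are at most $\tau_n^{-6}$ times their previous values. The bound thus again tends to zero.

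Finally, let $p=2d/(d-1)$. Lemma \ref{var} gives $s_n^{p-2}\ge nR(\bo)^{1/(d-1)}$. Under uniform integrability,
\[
h(\epsilon s_n)\le(\epsilon s_n)^{2-p}\sup_\bj\e\big[|X_\bj|^p{\bf 1}(|X_\bj|>\epsilon s_n)\big]=o(1/n).
\]
As $nA_n\ge R(\bo)$, this proves \eqref{lind}. \hfill$\Box$

\bigskip
Both counterexamples use Cram\'er's theorem, by which a sum of two independent variables is normal only if each is normal or constant. The first also needs a criterion for negative association. Its proof is the interpolation argument familiar from the Gaussian case.

\begin{lemma}\label{obtuse}
Let $g$ be a standard normal vector, and let $T_1,\ldots,T_m$ be smooth functions with bounded gradients. If $\langle\nabla T_i(x),\nabla T_j(x')\rangle\le0$ for all $i\ne j$ and all $x,x'$, then $T_1(g),\ldots,T_m(g)$ are negatively associated.
\end{lemma}

\begin{proof}
Let $g'$ be an independent copy of $g$, and $g_t=tg+\sqrt{1-t^2}\,g'$. For smooth $\Phi_1,\Phi_2$ with bounded gradients, the Gaussian covariance identity (see \cite{HPS98}) states that
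\begin{equation}\label{interp}
\Cov\big(\Phi_1(g),\Phi_2(g)\big)=\int_0^1\e\langle\nabla\Phi_1(g),\nabla\Phi_2(g_t)\rangle\,dt.
\end{equation}
Take $\Phi_1=F(T_i,i\in I)$ and $\Phi_2=G(T_j,j\in J)$, with $I,J$ disjoint and $F,G$ as in Lemma \ref{closure}. By the chain rule, the inner product in \eqref{interp} is a combination of the $\langle\nabla T_i(g),\nabla T_j(g_t)\rangle$, $i\in I$, $j\in J$, with nonnegative coefficients. It is therefore nonpositive.
\end{proof}

\noindent{\bf Proof of Theorem \ref{converse}.}
Assume \eqref{mono}, and let $r_*(n)=\min_{0<|\bk|\le n}r(\bk)$ and $\epsilon_n=n^dr_*(n)/A_n$. There are at most $C_dm^{d-1}$ points with $|\bk|=m$, so
\[
\sum_{|\bk|<n}|\bk|^2r(\bk)\le C_d\kappa\sum_{m<n}\epsilon_m\,mA_m\le C_d\kappa\,nA_n\sum_{m<n}\epsilon_m.
\]
By Lemma \ref{dich}, $\Theta_n\not\to0$, and hence $\epsilon_n\not\to0$. For $m=\lfloor n/3\rfloor\ge1$ we have $r_*(3m)\ge r_*(n)$, $m\ge n/6$ and $A_m\le6A_n$. Since $r_*(n)\to0$, we can choose $c>0$ and $m_1<m_2<\cdots$ such that $\rho_\nu=r_*(3m_\nu)$ satisfies
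\begin{equation}\label{scales}
m_\nu^d\rho_\nu\ge cA_{m_\nu}\qquad\mbox{and}\qquad\rho_{\nu+1}\le\rho_\nu/4.
\end{equation}

Let $g_{\nu,\bi}$, $\nu\ge1$, $\bi\in\Z^d$, be independent standard normal variables. With ${\bf e}=(1,0,\ldots,0)$ and $a_\nu^2=\rho_\nu/8$, define
\[
G_{\nu,\bj}=m_\nu^{-d/2}\sum_{\bi\in[m_\nu]^d}g_{\nu,\bj+\bi},\qquad
Y_{\nu,\bj}=a_\nu\big(\sin G_{\nu,\bj}-\sin G_{\nu,\bj+2m_\nu{\bf e}}\big).
\]
The field $Y_\bj=\sum_\nu Y_{\nu,\bj}$ is strictly stationary, centered and bounded. As a function of the $g_{\nu,\bi}$, the variable $Y_{\nu,\bj}$ has a gradient of squared length at most $2a_\nu^2$. If $|\bi-\bj|\ge3m_\nu$, then $Y_{\nu,\bi}$ and $Y_{\nu,\bj}$ depend on disjoint sets of variables. So for $\bk=\bj-\bi\ne\bo$ and all $x,x'$,
\begin{equation}\label{grad}
\sum_\nu\big|\langle\nabla Y_{\nu,\bi}(x),\nabla Y_{\nu,\bj}(x')\rangle\big|\le\sum_{\nu:3m_\nu>|\bk|}\frac{\rho_\nu}4\le\frac{r(\bk)}3.
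\end{equation}
The last step uses \eqref{scales} and the fact that the first $\rho_\nu$ in the sum is at most $r(\bk)$.

Let $R_\nu$ be the covariance function of $Y_{\nu,\cdot}$, and let $R_Y=\sum_\nu R_\nu$ be that of $Y$. By \eqref{interp} and \eqref{grad}, $\sum_\nu|R_\nu(\bk)|\le r(\bk)/3$ for $\bk\ne\bo$. Each $Y_{\nu,\cdot}$ is the difference of a finitely dependent stationary field and a translate of it, so $\sum_\bk R_\nu(\bk)=0$. By absolute convergence, $\sum_\bk R_Y(\bk)=0$. Thus $R-R_Y$ is admissible. Let $\Gamma$ be a centered Gaussian field with covariance $R-R_Y$, independent of the $g_{\nu,\bi}$, and set $X=\Gamma+Y$. This field is strictly stationary and has covariance function $R$.

On a finite set of sites, write $\Gamma$ as a linear function of a standard normal vector and keep finitely many $\nu$. For $\bk=\bj-\bi\ne\bo$, the inner product in Lemma \ref{obtuse} is then at most
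\[
-r(\bk)-R_Y(\bk)+r(\bk)/3\le0.
\]
By that lemma and passage to the limit, $X$ is negatively associated.

It remains to show that normality fails. With $m=m_\nu$, write $W_m=\zeta_\nu+\zeta_\nu'$, where $\zeta_\nu=s_m^{-1}\sum_{\bj\in[m]^d}Y_{\nu,\bj}$. The two summands are independent. Put $b_\nu=a_\nu m^d/s_m$. Then $|\zeta_\nu|\le2b_\nu$, and $b_\nu^2\ge c/8$ by \eqref{scales}. The two sums of sines that make up $\zeta_\nu$ are independent. For jointly normal standard variables with correlation $\rho\ge0$, we have $\Cov(\sin G,\sin G')=e^{-1}\sinh\rho\ge\rho/e$. Consequently
\[
1\ge\Var\,\zeta_\nu\ge\frac{2a_\nu^2}{es_m^2}\sum_{\bi,\bj\in[m]^d}\ \prod_{a=1}^d\Big(1-\frac{|i_a-j_a|}m\Big)\ge\frac2e\Big(\frac23\Big)^db_\nu^2.
\]
The $\zeta_\nu$ are therefore uniformly bounded, with variances bounded away from zero. The $\zeta_\nu'$ are centered with variance at most $1$. Along a subsequence both converge in distribution, $\zeta_\nu$ to a bounded nonconstant variable. By Cram\'er's theorem, normality fails.

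For general $R$, spread each mass $r(\bk)$ uniformly over $\{\bi:0<|\bi|\le|\bk|\}$. That is, let
\[
R'(\bo)=R(\bo),\qquad r'(\bi)=\sum_{|\bk|\ge|\bi|}\frac{r(\bk)}{(2|\bk|+1)^d-1}.
\]
Then $R'$ is admissible with the same $A$, and satisfies \eqref{mono} with $\kappa=1$. At least half of the mass $r(\bk)$ goes to points with $|\bi|\ge|\bk|/2$. By \eqref{An} and \eqref{w}, the corresponding quantities satisfy $A_n/(4d)\le A_n'\le dA_n$ and $\Theta_n'\ge\Theta_n/(8d)$. So $R'$ violates \eqref{ratio} by Lemma \ref{dich}, and the first part applies to it. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{sharp}.}
By \eqref{An} and \eqref{w}, $A_n\asymp n^{-1}\log n$ and $\Theta_n\asymp1/\log n$ for $n\ge2$. Hence \eqref{ratio} holds.

The condition on $p$ lets us choose $\theta$ with $(d-1)(p-2)/2<\theta<1$. Take integers $n_\nu\ge2^\nu$ with $n_{\nu+1}^\theta\ge n_\nu$. The sets $K_\nu=\{\bk:n_\nu^\theta<|\bk|\le n_\nu\}$ are then disjoint. Let $\zeta_{\bj,\bk}$, $\bj\in\Z^d$, $\bk\ne\bo$, be independent with mean zero and variance $r(\bk)/2$, distributed as follows. If $\bk\in K_\nu$, then $\zeta_{\bj,\bk}/s_{n_\nu}$ is a centered Poisson variable with parameter $r(\bk)/(2s_{n_\nu}^2)\le1$. For all other $\bk$, $\zeta_{\bj,\bk}$ is normal. Set
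\[
X_\bj=\sum_{\bk\ne\bo}(\zeta_{\bj,\bk}-\zeta_{\bj-\bk,\bk}).
\]
The series converges in $L^2$. It defines a strictly stationary field, whose covariance function is $R$ because $A=0$. Each pair $(\zeta_{\bj,\bk},-\zeta_{\bj,\bk})$ is negatively associated, and hence so is $X$ by Lemma \ref{closure}.

A centered Poisson variable with parameter $\lambda\le1$ has $p$th absolute moment at most $C_p\lambda$. Therefore
\[
\sum_\nu\sum_{\bk\in K_\nu}\e|\zeta_{\bo,\bk}|^p\le C\sum_\nu s_{n_\nu}^{p-2}\sum_{\bk\in K_\nu}r(\bk)\le C\sum_\nu\big(n_\nu^{d-1}\log n_\nu\big)^{(p-2)/2}n_\nu^{-\theta}<\infty.
\]
The remaining terms of $X_\bo$ sum to a normal variable. Rosenthal's inequality for independent variables thus gives $\e|X_\bo|^p<\infty$.

Let $n=n_\nu$. The variable $\zeta_{\bj,\bk}$ enters $S_n$ only when exactly one of $\bj$ and $\bj+\bk$ lies in $[n]^d$. For each $\bk$, each of the two signs occurs $n^dw_\bk(n)$ times. The terms with $\bk\in K_\nu$ therefore contribute to $W_n$ the difference of two independent Poisson variables with common mean
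\[
\mu_\nu=\frac1{2A_n}\sum_{\bk\in K_\nu}r(\bk)w_\bk(n)\le\frac12,
\]
and this contribution is independent of the rest of $W_n$. For large $\nu$ the sum over $K_\nu$ is of order $(1-\theta)n^{-1}\log n$, so $\liminf\mu_\nu>0$. Passing to a subsequence and applying Cram\'er's theorem as before, we conclude that normality fails. \hfill$\Box$

\end{document}
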